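# HOW FAR REPEATED SAMPLING CAN BEAT THE BAYES RISK UNDER LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measuring an object several times can bring the classification error below the Bayes Risk of a single measurement. We determine how far below. Let $R_n$ be the least error attainable from $n$ samples of one hidden feature, when the noise is additive and independent of the object. For a scalar feature and log-concave noise, we prove that $R_n\ge R_1^{\,n}$, whatever the hidden distributions and the number of classes. Uniform noise shows that this is sharp for all $n$ at once. For log-concave noise in $d$ dimensions, the exponent becomes $1+(2-1/d)(n-1)$. For fixed $d,n$ and small $R_1$, we prove this bound and attain it, both up to logarithmic factors. For scalar noise that is only unimodal, $R_n\ge R_1^{\,n}/n$. For arbitrary symmetric noise, two samples can turn near-chance recognition into near-perfect recognition.

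## INTRODUCTION

A classifier sees the attributes of an object only through a noisy measurement, and some of its mistakes are due to the noise alone. Zhou and Lopresti [10] showed that measuring the same object repeatedly and voting can reduce the error below the single-sample Bayes Risk. They identified the limiting improvement for a threshold classifier, gave conditions under which it is positive, and bounded it by $1/2$.

This leaves open how much a fixed number of samples can achieve when voting is replaced by the best possible rule. If each sample came from a fresh object of the same class, the answer would be classical. The overlap of two product measures is at least the product of the overlaps, so two equally likely classes satisfy $R_n\ge\frac12(2R_1)^n$. Repeated samples share one hidden value, however, and this argument fails. Two hidden distributions can look almost identical after one measurement and very different after two.

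In this paper, we show that the shape of the noise alone limits the improvement. For a scalar feature with log-concave noise, such as Gaussian, Laplace, logistic or uniform noise, no system can do better than $R_1^{\,n}$. We then find the corresponding exponent in every dimension, and examine what remains true without log-concavity. We know of no earlier bound of this kind for repeated samples.

## PRELIMINARIES

An object has a class $C\in\{1,\dots,M\}$ and a hidden feature $X\in\mathbb R^d$, with an arbitrary joint distribution. We observe
$$Y_i=X+N_i,\qquad i=1,\dots,n,$$
where the $N_i$ have density $p$ and are independent of each other and of $(C,X)$. Let $R_n$ be the least error probability of any rule that uses these samples. Thus $R_1$ is the Bayes Risk, and $\Delta_n=R_1-R_n$ is the *net improvement*. We take $n\ge2$ unless stated otherwise. An invertible affine change of coordinates changes none of these quantities.

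Unlike [10], we require the same noise in every class. Otherwise the spread of the samples can itself reveal the class. For example, let one class have hidden distribution $\mathcal N(0,1-\sigma^2)$ and noise $\mathcal N(0,\sigma^2)$, and let the other have hidden value $0$ and noise $\mathcal N(0,1)$. With equal priors, $R_1=1/2$, while $R_2\to0$ as $\sigma\to0$.

For two classes $A$ and $B$, let $\alpha$ and $\beta$ be the hidden distributions multiplied by their priors. Then
$$R_n=\int\min\Big\{\int\prod_{i=1}^n p(y_i-x)\,d\alpha(x),\ \int\prod_{i=1}^n p(y_i-x)\,d\beta(x)\Big\}\,dy_1\cdots dy_n. \tag{1}$$

The *overlap* of the noise at displacement $u$ is
$$\omega(u)=\int\min\{p(t),p(t+u)\}\,dt.$$
A density on the line is *unimodal* if its level sets $\{p>\lambda\}$ are intervals. Every log-concave density on the line is unimodal.

**Lemma 1** *Let $p$ be unimodal. There are nested intervals $J_r$, $0<r<1$, such that $\int_{J_r}p=1-r$ and $\omega(|J_r|)=r$.*

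**Proof:** Choose nested intervals of mass $1-r$ such that $p$ is at least as large inside each one as outside it, ignoring endpoints. The level set $\{p>\lambda\}$, of length $\ell(\lambda)$, either contains $J_r$ or is contained in it. Hence both the mass outside $J_r$ and $\omega(|J_r|)$ equal $\int_0^\infty(\ell(\lambda)-|J_r|)_+\,d\lambda$. □

## AN APPROACH FOR BOUNDING EVERY RULE

A rule that expects $n$ samples can be run on a single sample, by supplying shifted copies of it. Whatever shifts are used, the result cannot beat the Bayes Risk. This gives a family of constraints that no longer mention the hidden distributions. The device is related to Stein's use of translates to pass from uniform to integral inequalities [9], and to the fabrication of extra samples in [1].

Let $d=1$, and fix an $n$-sample rule $\psi$. For $z=(z_2,\dots,z_n)$, define
$$h_z(t)=\Pr\big(\psi(X+t,\,X+t+z_2,\dots,X+t+z_n)\ne C\big),\qquad g_z(t)=\prod_{j=2}^n p(t+z_j).$$

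**Lemma 2** *The error probability of $\psi$ is $\iint h_z(t)\,p(t)\,g_z(t)\,dt\,dz$. Moreover,*
$$\int h_z(t)\,p(t-c)\,dt\ \ge\ R_1\qquad\text{for all } z \text{ and } c. \tag{2}$$

**Proof:** For the first statement, condition on $N_1=t$ and $N_j-N_1=z_j$. The left side of (2) is the error probability of the single-sample rule $y\mapsto\psi(y+c,\,y+c+z_2,\dots,y+c+z_n)$. □

## ANALYSIS I – LOG-CONCAVE NOISE IN ONE DIMENSION

In this section we present two theorems. The first bounds $R_n$ from below, and the second shows that the bound cannot be raised.

**Theorem 1** *Let $d=1$ and let $p$ be log-concave. For any number of classes, any priors and any hidden distributions,*
$$R_n\ \ge\ R_1^{\,n}.$$

**Proof:** Let $\rho=R_1$, which we may assume positive. Translate the noise so that the interval $J_\rho$ of Lemma 1 is $[0,D]$. Put
$$w(t)=\min\{p(t),p(t+D)\},\qquad\text{so that}\qquad\int w=\rho.$$
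Fix a rule and a vector $z$, and write $h=h_z$ and $g=g_z$.

*Step 1 – Errors on an interval.* We claim that every interval $I=[u,v]$ of length at least $D$ satisfies
$$\int_I hp\ \ge\ \int_u^{v-D}w. \tag{3}$$

Let $c$ be the point of $[u,v-D]$ nearest to $0$. Put $J=[c,c+D]\subset I$ and $q(t)=p(t-c)$. By (2), $\int(1-h)q\le1-\rho=\int_Jq$. Therefore
$$\int_{I\setminus J}(1-h)\,q\ \le\ \int_J h\,q. \tag{4}$$

We show that (4) also holds with $p$ in place of $q$, by a monotone likelihood ratio comparison as in [5]. If $c=0$, there is nothing to prove. If $c>0$, then $c=u$, and $I\setminus J$ lies to the right of $J$. If $c<0$, then $c=v-D$, and $I\setminus J$ lies to the left of $J$.

In either case, take $s\in J$ and $t\in I\setminus J$. The points $s$ and $t-c$ lie between the points $t$ and $s-c$, and the two pairs have the same sum. Log-concavity gives
$$p(t)\,q(s)\le p(s)\,q(t).$$
Let $\lambda$ be the infimum of $p(s)/q(s)$ over those $s\in J$ with $q(s)>0$. Such points exist because $\int_Jq>0$. Then $p\ge\lambda q$ on $J$ and $p\le\lambda q$ on $I\setminus J$. Hence
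$$\int_{I\setminus J}(1-h)p\ \le\ \lambda\int_{I\setminus J}(1-h)q\ \le\ \lambda\int_Jhq\ \le\ \int_Jhp.$$
Rearranging, we obtain
$$\int_Ihp\ \ge\ \int_{I\setminus J}p\ =\ \int_u^c p(t)\,dt+\int_c^{v-D}p(t+D)\,dt\ \ge\ \int_u^{v-D}w,$$
which is (3).

*Step 2 – Integration over level sets.* The function $g$ is log-concave and integrable, so each set $I=\{g>\lambda\}$ with $\lambda>0$ is a bounded interval or is empty. By (3),
$$\int_Ihp\ \ge\ \int w(t)\,1_I(t)\,1_I(t+D)\,dt.$$
This is trivially true as well when $I$ is shorter than $D$. Integrating over $\lambda$ gives
$$\int hpg\ \ge\ \int w(t)\min\{g(t),g(t+D)\}\,dt\ \ge\ \int w(t)\prod_{j=2}^nw(t+z_j)\,dt.$$
Now integrate over $z$. By Lemma 2, the rule errs with probability at least $(\int w)^n=\rho^n$. □

**Theorem 2** *Let $M\ge2$, $k\ge2$ and $0<\rho\le1-1/M$. There is a problem with $M$ classes and uniform noise on $[0,1]$ for which*
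$$R_n=(1-1/k)\,\rho^n\qquad\text{for every } n\ge1.$$

**Proof:** Put $D=1-\rho$. Let $X$ be uniform on $\{D,2D,\dots,kD\}$, and give $jD$ the class $j$ modulo $M$.

The hidden values consistent with the samples are consecutive and equally likely. Since $D\ge1/M$, there are almost surely at most $M$ of them, so they belong to different classes. The best probability of success is therefore $1/k$ times the volume of the union of the cubes $[jD,jD+1]^n$.

Each cube after the first meets the union of its predecessors in a cube of side $\rho$. The union thus has volume $k-(k-1)\rho^n$. □

Letting $k\to\infty$ shows that Theorem 1 is sharp over the whole range of possible Bayes Risks.

For two classes, Theorem 1 also accounts for the intrinsic error $R_\infty$, which is the mass of $\min(\alpha,\beta)$. Removing this common part from both measures subtracts $R_\infty$ from (1) and leaves total mass $1-2R_\infty$. When $R_\infty<1/2$, renormalizing gives
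$$R_n-R_\infty\ \ge\ \frac{(R_1-R_\infty)^n}{(1-2R_\infty)^{n-1}}.$$

## ANALYSIS II – LOG-CONCAVE NOISE IN HIGHER DIMENSIONS

With several features, repeated sampling can do better than $R_1^{\,n}$. Define
$$\kappa=1+\Big(2-\frac1d\Big)(n-1).$$
This equals $n$ when $d=1$, and it stays below $2n-1$ in every dimension. We first construct a problem with exponent $\kappa$, and then prove that no problem does better.

Throughout this section, $d,n\ge2$ are fixed, and all constants depend only on them. For a small parameter $\eta$, put $\Lambda=\log(1/\eta)$. We write $U\lesssim V$ when $U\le C\Lambda^CV$ for some constant $C$.

**Theorem 3** *For every sufficiently small $\rho>0$, there are a log-concave noise density on $\mathbb R^d$ and a two-class problem with*
$$R_1\ge\rho\qquad\text{and}\qquad R_n\le\rho^{\kappa}\,(\log1/\rho)^{C}.$$

**Proof:** Write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and put $\lambda=(d-1)\Lambda$. Let the noise have density $a\,e^{-\lambda z}$ on the pyramid $\{\|u\|_\infty\le z\le1\}$. The normalizing factor $a$ lies between a positive constant and $C\lambda^d$. Near the base $z=1$, the density is of order $a\,\eta^{d-1}$.

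The two classes are equally likely. Class $A$ has hidden value $0$. Class $B$ is uniform on $\{(u,1-\eta):\|u\|_\infty\le1/2\}$. Thus the tip of each $B$-pyramid enters the base of the $A$-pyramid to depth $\eta$.

Consider one sample in the slab $\|u\|_\infty\le1/4$, $1-\eta/2\le z\le1$. Its density under $A$ is at least $a\eta^{d-1}$. Its density under $B$ is $a\,e^{-\lambda\zeta}(2\zeta)^{d-1}$, where $\zeta=z-1+\eta\in[\eta/2,\eta]$. Since $\lambda\eta$ is bounded, both densities are at least a constant times $\eta^{d-1}$. Hence $R_1\ge c\,\eta^d$ for a constant $c>0$.

With $n$ samples, answer $B$ exactly when they are all consistent with one hidden value of class $B$. This rule never errs on $B$. An error on $A$ requires that all samples have $z\ge1-\eta$, and that their $u$-coordinates agree to within $2\eta$. The first sample must then fall in a set of volume $O(\eta)$, and each later one in a set of volume $O(\eta^d)$. The density on these sets is $\lesssim\eta^{d-1}$. Therefore
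$$R_n\ \lesssim\ \eta^{d}\,(\eta^{2d-1})^{n-1}=\eta^{d\kappa}.$$
Choose $\eta$ so that $c\,\eta^d=\rho$. □

**Theorem 4** *For every sufficiently small $\rho>0$, every problem with log-concave noise on $\mathbb R^d$ and $R_1\ge\rho$ satisfies*
$$R_n\ \ge\ \rho^{\kappa}\,(\log1/\rho)^{-C}.$$
*Neither $C$ nor the threshold on $\rho$ depends on the noise, the hidden distributions or the number of classes.*

**Proof:** We show that most pairs of hidden values confused by one sample have a substantial overlap, so that further samples may confuse them too. The exceptions come from a thin boundary layer of the noise, which we treat separately.

*Step 1 – Normalization.* Merge the classes into two groups by independent fair coins. This cannot increase $R_n$. If $(q_i)$ is the posterior distribution after one sample and $S$ is one of the groups, then
$$\mathbb E\min\{q(S),q(S^c)\}\ \ge\ \mathbb E\,q(S)q(S^c)=\tfrac14\Big(1-\sum_i q_i^2\Big)\ \ge\ \tfrac14\big(1-\max_iq_i\big).$$
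So we may assume that there are two classes and that $R_1\ge\rho/4$.

Take $p$ upper semicontinuous, with maximum $P$. John's theorem states that every convex body has an affine image between the balls $B(0,1)$ and $B(0,d)$. We may therefore assume that
$$B(0,1)\subset\{p\ge P/e\}\subset B(0,d).$$
Log-concavity along rays from the mode gives $p(t)\le Pe^{2-|t|/(2d)}$. Since $\int p=1$, the value $P$ lies between two positive constants.

*Step 2 – Three kinds of noise value.* Let $\eta$ be a small power of $2$, and let $s$ range over the powers of $2$ in $[\eta^d,\eta^{d-1}]$. The convex sets $K_s=\{p\ge s\}$ satisfy $B(0,1)\subset K_s\subset B(0,C_0\Lambda)$. Put $\varepsilon_s=\eta^d/s$, and call $(1-\varepsilon_s)K_s$ the *core* of $K_s$. Write $K$ for $K_s$ at the top value $s=\eta^{d-1}$. Its core is $(1-\eta)K$.

The *level* of a point $t$ with $p(t)\ge\eta^d$ is the largest $s$ such that $t\in K_s$. Divide $\mathbb R^d$ into three parts:

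- $G$, the points that lie in the core belonging to their own level;
- $W=K\setminus(1-\eta)K$, the boundary layer at the top level;
- $Z$, all remaining points.

The last part has small probability:
$$\int_Zp\ \le\ \int\min\{p,\eta^d\}+\sum_{s<\eta^{d-1}}2s\cdot d\,\varepsilon_s\operatorname{vol}(K_s)\ \lesssim\ \eta^d. \tag{5}$$

Put $v=c_0\,\eta^{2d-1}\Lambda^{-d}$, where $c_0>0$ is a small constant. We claim that
$$\omega(t-t')\ge v\quad\text{whenever } t,t'\in G\cup W \text{ are not both in } W. \tag{6}$$
Let $s$ be the smaller of the two levels. Both points lie in $K_s$, and one of them, say $t$, lies in its core. Then $K_s-t\supset\varepsilon_sK_s\supset B(0,\varepsilon_s)$. With $\delta=\varepsilon_s/(2C_0\Lambda)$, the set $\delta(K_s-t')$ lies in both $B(0,\varepsilon_s)$ and $K_s-t'$. Hence
$$\omega(t-t')=\int\min\{p(t+u),p(t'+u)\}\,du\ \ge\ s\,\delta^d\operatorname{vol}(K_s).$$
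Since $s\varepsilon_s^d=\eta^{d^2}s^{1-d}\ge\eta^{2d-1}$, this proves (6).

*Step 3 – Coupling after the first sample.* Fix $y_1=y$ in (1), and let $r(y)$ be the integral over $y_2,\dots,y_n$. Put $m=r/v^{n-1}$, so that
$$\int m=R_n/v^{n-1}.$$
Let $\gamma$ be any measure on pairs $(x,x')$ whose marginals are at most $p(y-x)\,d\alpha(x)$ and $p(y-x')\,d\beta(x')$. Bound both terms in (1) below by the integral of $\prod_{j\ge2}\min\{p(y_j-x),p(y_j-x')\}$ against $\gamma$. This gives $r(y)\ge\int\omega(x-x')^{n-1}d\gamma$, and so
$$m(y)\ \ge\ \gamma\{(x,x'):\omega(x-x')\ge v\}. \tag{7}$$

For $S\subset\mathbb R^d$, define
$$f_S(y)=\int_{y-x\in S}p(y-x)\,d\alpha(x),\qquad g_S(y)=\int_{y-x'\in S}p(y-x')\,d\beta(x').$$
Take $\gamma$ to be the product of two such restricted measures, divided by the larger of their masses. By (6) and (7),
$$m\ge\min\{f_G,\,g_G+g_W\},\qquad m\ge\min\{f_W,\,g_G\}. \tag{8}$$
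Put $b=\min\{f_W,g_W\}$. Restricting both measures to $W$ gives, wherever $b>0$,
$$m\ \ge\ b-F/b, \tag{9}$$
where $F(y)$ is the integral of $p(y-x)p(y-x')\,d\alpha\,d\beta$ over the pairs with $y-x\in W$, $y-x'\in W$ and $\omega(x-x')<v$.

The minimum of two nonnegative numbers is subadditive in each argument. Thus (8) bounds the integrand of $R_1$ by $f_Z+g_Z+2m+b$. Using (5),
$$R_1\ \lesssim\ \eta^d+\int m+\int b. \tag{10}$$

*Step 4 – The boundary layer.* We prove that $\int b\lesssim\eta^d+\int m$.

Tile space by unit cubes $Q$. Let $\mu_Q$ be the mass of $\alpha+\beta$ within distance $C_0\Lambda$ of $Q$, so that $\sum_Q\mu_Q\lesssim1$. Put $b_Q=\eta^{d-1}\mu_Q$. Cubes with $\mu_Q=0$ have $b=0$ and can be ignored.

Divide $W$ into $\nu\lesssim1$ pieces $W_i$ of diameter at most $1/2$, and choose a point $t_i\in W_i$ in each. The points $y\in Q$ fall into three cases.

**Case 1 – $b(y)\ge b_Q$.** By (9), $b\le m+F/b_Q$. Since $\int p(y-x)p(y-x')\,dy\le P\,\omega(x-x')$, we have $\int_QF\le Pv\mu_Q^2$. These points therefore contribute at most
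$$\int m+Pv\,\eta^{1-d}\sum_Q\mu_Q\ \lesssim\ \int m+\eta^d.$$

**Case 2 – $f_G(y)\ge b(y)/(2e\nu)$.** By (8), $b\le2e\nu\,m$. These points contribute $\lesssim\int m$.

**Case 3 – All other points.** Each such point has $f_{W_i}(y)\ge b(y)/\nu$ for some $i$. Let $E_i$ be the set of Case 3 points for which this holds with index $i$.

For $t\in W_i$ and $2\eta\le\tau\le1$, write
$$t-\tau t_i=(1-\tau)t+\tau(t-t_i).$$
Because $|t-t_i|\le1/2$, this point lies in $(1-\tau/2)K\subset G$. By log-concavity, its density is at least $p(t)^{1-\tau}(P/e)^\tau\ge p(t)/e$. Consequently
$$f_G(y-\tau t_i)\ \ge\ f_{W_i}(y)/e.$$
If both $y$ and $y-\tau t_i$ belong to $E_i$, it follows that
$$b(y-\tau t_i)\ >\ 2e\nu\,f_G(y-\tau t_i)\ \ge\ 2b(y).$$

Consider a segment $\{y_0-\tau t_i:0\le\tau\le1\}$, and sample it at steps of $2\eta$ in $\tau$. At the sampled points that lie in $E_i\cap Q$, the values of $b$ at least double from one to the next and stay below $b_Q$. Their sum is at most $2b_Q$. Integrating over the starting position of the steps gives
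$$\int_0^1(b\,1_{E_i\cap Q})(y_0-\tau t_i)\,d\tau\ \le\ 4\eta\,b_Q.$$
Since $1/2\le|t_i|\le C_0\Lambda$, each line parallel to $t_i$ meets $Q$ within a bounded number of such segments. Fubini's theorem then gives $\int_{E_i\cap Q}b\lesssim\eta\,b_Q=\eta^d\mu_Q$. Summing over $i$ and $Q$, these points contribute $\lesssim\eta^d$.

*Step 5 – Choice of $\eta$.* Substituting into (10), we obtain a constant $C_1$ such that
$$\rho\ \le\ C_1\Lambda^{C_1}\big(\eta^d+R_n\,\eta^{-(2d-1)(n-1)}\big).$$
Take the largest admissible $\eta$ with $C_1\Lambda^{C_1}\eta^d\le\rho/2$. Then $\eta^d\gtrsim\rho$, and $\Lambda$ is of order $\log(1/\rho)$. Therefore $R_n\gtrsim\rho^{1+(2-1/d)(n-1)}$. □

## ANALYSIS III – OTHER NOISE DISTRIBUTIONS

We return to $d=1$ and ask how much of Theorem 1 survives without log-concavity. A single peak is enough to preserve the exponent.

**Theorem 5** *Let $d=1$ and let $p$ be unimodal. For any number of classes and any hidden distributions, $R_n\ge R_1^{\,n}/n$.*

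**Proof:** Put $\rho=R_1$, and let $J_r=[a_r,b_r]$ be the intervals of Lemma 1. Define
$$G_r(z)=\prod_{j=2}^n\min\{p(a_r+z_j),\,p(b_r+z_j)\}.$$
Then $\int G_r(z)\,dz=r^{n-1}$, and unimodality gives $g_z\ge G_r(z)$ on $J_r$. By (2), $\int_{J_r}h_zp\ge\rho-r$.

Fix $z$ and $\lambda$, and let $E=\{r\in(0,\rho):G_r(z)>\lambda\}$. For each $r\in E$ we have $J_r\subset\{g_z>\lambda\}$. So, when $E$ is nonempty,
$$\int_{\{g_z>\lambda\}}h_zp\ \ge\ \rho-\inf E\ \ge\ |E|.$$
Integrate over $\lambda$ and then over $z$. By Lemma 2, the error is at least $\int_0^\rho r^{n-1}dr=\rho^n/n$. □

The next theorem shows that some loss is unavoidable here, and that symmetry alone gives no bound.

**Theorem 6** *For each $\epsilon>0$, there are two-class problems on the line with*

1. *symmetric unimodal noise and $0<R_2\le(3/4+\epsilon)R_1^{\,2}$;*
2. *a symmetric noise density, $R_1\ge1/2-\epsilon$ and $R_2\le\epsilon$.*

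**Proof:** *Part 1.* Let the noise be uniform on $[-1,1]$ with probability $\theta$, and uniform on $[-\theta^2,\theta^2]$ otherwise. Class $A$ has prior $1-\theta$ and hidden value $0$. Class $B$ has prior $\theta$ and is uniform on $[-1,1]$. Both weighted sample densities are at least $\theta(1-\theta)/2$ on $|y|\le1-\theta^2$. Hence $R_1\ge\theta-O(\theta^2)$, and $R_2>0$ by Theorem 5.

Answer $B$ when $|y_1|,|y_2|>\theta^2$ and $|y_1-y_2|\le1+\theta^2$. An error on $A$ requires two wide noise values within $1+\theta^2$ of each other, which has probability $\frac34\theta^2+O(\theta^4)$. An error on $B$ requires a sample in $[-\theta^2,\theta^2]$ or two wide noise values, and contributes $O(\theta^3)$. Let $\theta\to0$.

*Part 2.* A *term* is a random number $\pm(2m+3)^j$, with a fair sign and $j$ uniform on $\{1,\dots,k\}$. Let $X$ be a sum of $m$ independent terms, and let its class be the product of their signs. The noise is one further term plus a uniform variable on $[-1/4,1/4]$.

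With probability at least $1-(m+2)^2/k$, all exponents involved in two samples are distinct. Rounding the samples and expanding them in balanced base $2m+3$ then reveals their common terms, and hence the class. So $R_2\le(m+2)^2/k$.

For one sample, reveal even the unordered list of its $m+1$ terms. Each term is equally likely to be the noise, and finding the class amounts to guessing the sign of that term. Thus $1-2R_1$ is at most the expected absolute value of the mean of $m+1$ fair signs, which is at most $(m+1)^{-1/2}$. Take $m$ large, and then $k$ large. □

## BOUNDS ON $\Delta_n$

We now give finite-sample counterparts, for the overall error, of the bound $1/2$ in [10]. In this section there are two classes and one feature. For arbitrary symmetric noise, Theorem 6 shows that $1/2$ cannot be lowered, even at $n=2$.

**Corollary 1** *Over all log-concave noise densities and all two-class problems on the line,*
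$$\sup\Delta_n=\tfrac12-2^{-n}.$$

**Proof:** Theorem 1 gives $\Delta_n\le R_1-R_1^{\,n}$, which is increasing for $R_1\in[0,1/2]$. Theorem 2 with $\rho=1/2$ approaches the value at the endpoint. □

For Gaussian noise, Lemma 2 reduces the exact answer to a known inequality. Let
$$S(L)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2/(2L^2)}.$$
This is the probability that standard Brownian motion stays in $(-L/2,L/2)$ for unit time. It increases strictly from $0$ to $1$.

**Corollary 2** *For two classes on the line with Gaussian noise, $R_1\ge\frac12(1-S(L))$ implies $R_n\ge\frac12(1-S(L\sqrt n))$. Equality in both can be approached simultaneously.*

**Proof:** We use the following theorem of Nguyen Thi Thien Hoa [8]. Let $T_1,T_2$ be variation-diminishing convolution operators and let $0<\epsilon<1$. There is a square wave $s(x)=\operatorname{sign}\sin(\pi x/\ell)$ with $\|T_2T_1s\|_\infty=\epsilon$, such that $\|u\|_\infty\le1$ and $\|T_2T_1u\|_\infty\le\epsilon$ imply $\|T_1u\|_\infty\le\|T_1s\|_\infty$.

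Scale the noise to unit variance, and let $T_1,T_2$ be Gaussian convolutions with variances $1/n$ and $1-1/n$. By the method of images, $\|T_2T_1s\|_\infty=S(\ell)$ and $\|T_1s\|_\infty=S(\ell\sqrt n)$. Taking $\epsilon=S(L)$ forces $\ell=L$.

Choose an optimal rule that depends only on the sample mean, and put $u=1-2h_0$. Applying (2) to this rule and to its opposite gives $\|T_2T_1u\|_\infty\le1-2R_1\le S(L)$. Hence $1-2R_n=(T_1u)(0)\le S(L\sqrt n)$.

For sharpness, take $k$ equally likely hidden values at spacing $L$, with alternating classes, and let $k\to\infty$. The alternating sum of Gaussians is, up to sign, the heat kernel killed at the ends of each cell. So $1-2R_j\to S(L\sqrt j)$ for every $j$. □

Maximizing $\frac12(S(L\sqrt n)-S(L))$ numerically gives the last column of Figure 1.

| Samples | Symmetric noise | Log-concave noise | Gaussian noise |
|---|---|---|---|
| 2 | 0.5 | 0.250 | 0.159 |
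| 3 | 0.5 | 0.375 | 0.244 |
| 5 | 0.5 | 0.469 | 0.336 |
| 11 | 0.5 | 0.4995 | 0.435 |

Figure 1: Supremum of the net improvement for two classes and one feature.

## CONCLUSIONS

Under log-concave noise, the single-sample Bayes Risk still limits a system that samples repeatedly. With one feature, the sharp limit is $R_1^{\,n}$. With $d$ features, it is $R_1^{1+(2-1/d)(n-1)}$ up to logarithmic factors, for fixed $d,n$ and small $R_1$.

Majority voting cannot reach these limits when $R_1$ is small. Suppose a two-class classifier errs on a given object with probability $e_0$. A vote among $2m+1$ samples then errs on it with probability at least $e_0^{m+1}$. By Jensen's inequality, its overall error is at least $R_1^{m+1}$, whereas Theorem 2 approaches $R_1^{2m+1}$.

Our question differs from those in the nearest work. Han et al. [3] ask when repeated binary queries are guaranteed to do no harm. General Bayes risk bounds [2] require information about the prior, while ours use only $R_1$. Recent inequalities for Gaussian mixtures [4, 6] compare different divergences at one noise level. Comparisons across Gaussian noise levels are known in approximation theory [7, 8], and the analytic content of Corollary 2 belongs to [8]. Those results rest on the heat equation or on variation-diminishing kernels, and general log-concave noise offers neither.

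Two points remain open. We have not determined the logarithmic factors in Theorems 3 and 4. We also do not know whether the factor $1/n$ in Theorem 5 can be replaced by an absolute constant; by Theorem 6, such a constant would be at most $3/4$.
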